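\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RA}{\mathcal{R}_{\mathrm{A}}}
\newcommand{\Clique}{\textsc{Clique}}

\title{Hardness of Egalitarian Sequences of Committees:\\ A Short Proof from Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ohm, Bredereck, and Fluschnik proved that finding an egalitarian sequence of committees is NP-hard for two agents with binary-encoded utilities and W[1]-hard in the number of agents with unary-encoded utilities. They also proved that a single committee is NP-hard to find when each agent's utilities sum to at most two, and that under the ETH this case has no algorithm subexponential in the number of candidates. We give a short proof of their whole theorem that uses only the textbook hardness of \Clique{}. One construction yields the first two statements and replaces the appeals to \textsc{Partition} and to the W[1]-hardness of \textsc{Unary Bin Packing}. For the third statement we keep their reduction.
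\end{abstract}

\section{Prologue}

A group that makes several decisions at once can compensate a member who loses on one of them by letting her win on another. The egalitarian rule does this as well as possible for the member who ends up worst off. We ask for the shortest explanation of why this rule is hard to compute. The model is that of B\"ohm, Bredereck, and Fluschnik~\cite{BBF}.

\begin{definition}
An \emph{election} has a set $A$ of $n$ agents, a set $C$ of $m$ candidates, and $\tau$ levels. Level~$t$ comes with candidates $C_t\subseteq C$, utilities $u_t\colon A\times C_t\to\mathbb{N}_0$, and a committee size $k_t\in\mathbb{N}_0$.
\end{definition}

A committee sequence $(X_1,\dots,X_\tau)$ is \emph{valid} if $X_t\subseteq C_t$ and $|X_t|=k_t$ for all $t$. It gives agent $a$ the \emph{score} $\sum_{t}\sum_{c\in X_t}u_t(a,c)$. The \emph{winners} of the egalitarian rule $\RA$ are the valid sequences whose smallest score is largest. The following example contains the idea of our proof.

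\begin{example}\label{ex:table}
Ada, Bo, and Cy sit around a table in this order, each holding a numbered card. Everyone scores their own number minus the number of the next person.
\begin{center}
\begin{tabular}{@{}ccr@{}}\toprule
Cards & Scores & Smallest score\\\midrule
$3,2,1$ & $1,1,-2$ & $-2$\\
$1,3,3$ & $-2,0,2$ & $-2$\\
$2,2,2$ & $0,0,0$ & $0$\\\bottomrule
\end{tabular}
\end{center}
The scores always add up to zero. So the smallest score reaches zero exactly when all cards are equal. \hfill$\triangleleft$
\end{example}

\paragraph{Our Contributions.}
We reprove the three-part hardness theorem of~\cite{BBF} in full (Theorem~\ref{thm:main}). The original proof consists of three short reductions, from \textsc{Partition}, \textsc{Unary Bin Packing}, and \textsc{Vertex Cover}. Its depth lies in the W[1]-hardness of \textsc{Unary Bin Packing}, due to Jansen et al.~\cite{JKMS}. That result is obtained from \textsc{Subgraph Isomorphism} by way of a vector packing problem and non-averaging sets. We need none of this.
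\begin{itemize}
\item For the parameterized bound, part~(b), we reduce directly from \Clique{}. There is one kind of level, one kind of candidate, and one kind of agent. Correctness is Example~\ref{ex:table}, played at $k$ tables.
\item For two agents, part~(a), we keep the same levels and candidates. Correctness is the uniqueness of base-$N$ expansions.
\item For one level, part~(c), we read the reduction of~\cite{BBF} in the complement graph. It has no gadget to remove, and we claim nothing new for it.
\end{itemize}
Table~\ref{tab:routes} compares our proof of~(b) with the other routes known to us. The proof of the result marked with~$\star$, which Theorem~\ref{thm:main} does not use, is in the appendix.

\begin{table}[t]
\centering\small
\caption{Routes to part~(b). The three middle rows are stated for vector sum or knapsack problems. They carry over to elections by using one agent per inequality and two per equation.}
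\label{tab:routes}
\smallskip
\begin{tabular}{@{}llll@{}}\toprule
Route & Starts from & Objects selected & Consistency test\\\midrule
\cite{BBF} & \textsc{Unary Bin Packing} & a bin per item & inside the proof of~\cite{JKMS}\\
\cite{ALW} & \Clique{} & vertices and edges & an average-free set\\
\cite{LSSSX} & binary CSP & values and value pairs & two inequalities per incidence\\
\cite{Geo} & \textsc{Multicolored Clique} & vertices and edges & sums and sums of squares\\
Here & \Clique{} & edges only & one inequality per incidence\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
Deltl et al.~\cite{DFB} studied egalitarian committee sequences when each agent nominates at most one candidate per level. Their problem is fixed-parameter tractable in~$n$, so part~(b) depends on allowing more general utilities. Closest to part~(b) within social choice is a result of Bredereck et al.~\cite[Theorem~2]{BKN} on egalitarian tie-breaking. They reduce from \textsc{Multicolored Clique} to show that choosing one committee is W[1]-hard in the number of agents plus the committee size.

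Direct reductions are also known for related problems on vectors. Abboud et al.~\cite[Lemma~4.1]{ALW} select vertices and edges and match them using an average-free set. Lokshtanov et al.~\cite[Section~5.2]{LSSSX} use the standard test with two opposite inequalities per incidence. A recent preprint~\cite[Appendix~D.3]{Geo} compares sums of labels and sums of their squares. All three check the selected edges against separately selected vertices. We select no vertices. We compare endpoints with each other in a cycle, which makes one inequality per comparison enough.

These devices have well-known precedents. Comparing selected pairs directly with one another is the idea of Marx's \textsc{Grid Tiling}~\cite{Marx}, and Marx and Sidiropoulos~\cite{MS} use chains of inequalities in place of its equalities. Writing many equations as the digits of one goes back at least to Karp~\cite{Karp}. Our contribution is their combination into one short proof of~(a) and~(b).

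\section{Preliminaries}

We write $|I|$ for the encoding length of an instance~$I$. \Clique{} asks whether a simple graph $G=(V,E)$ on $N$ vertices has $k$ pairwise adjacent vertices. We take $V=\{0,\dots,N-1\}$. We assume that $3\le k\le N$ and that $G$ is neither edgeless nor complete, as all other instances are trivial. Theorem~\ref{thm:main} relies on no outside result but the following.

\begin{fact}\label{fact:clique}
\Clique{}
(i)~is NP-hard~\cite{Karp};
(ii)~has no $f(k)\cdot N^{O(1)}$-time algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$~\cite{DF};
(iii)~has no $2^{o(N)}$-time algorithm unless the Exponential Time Hypothesis (ETH) fails~\cite{IPZ}.
\end{fact}

Item~(iii) is, up to complementing the graph, the bound for \textsc{Vertex Cover} used in~\cite{BBF}.

We use two conventions. First, evaluating a winner tells us whether some valid sequence gives every agent at least a prescribed score. It therefore suffices to reduce to this question. Second, if all $k_t=1$, we allow negative utilities. Adding their largest absolute value $M$ to every utility makes all of them nonnegative and at most $2M$. This raises every score of every valid sequence by the same amount $\tau M$.

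\section{Central Construction}\label{sec:central}

\paragraph{Tables.}
We seat $k$ tables and let the election deal the cards. The agents are added afterwards.

\begin{construction}\label{con:tables}
Let $(G,k)$ be an instance of \Clique{}. A \emph{seat} is an ordered pair $ij$ of distinct numbers $i,j\in\{1,\dots,k\}$. The $k-1$ seats with first entry $i$ form \emph{table}~$i$. Arrange each table in a cycle, and let $p^+$ be the seat after seat~$p$.

For all $i<j$, create a level $\{i,j\}$ with committee size one. Its candidates are the ordered pairs $(v,v')$ with $\{v,v'\}\in E$. Electing $(v,v')$ puts the \emph{label} $v$ on seat $ij$ and the label $v'$ on seat $ji$. \hfill$\diamond$
\end{construction}

A valid sequence thus puts exactly one label $x_p\in V$ on each seat $p$.

\begin{lemma}\label{lem:clique}
$G$ has a $k$-clique if and only if some valid sequence satisfies $x_p=x_{p^+}$ for all seats~$p$.
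\end{lemma}

\begin{proof}
If $v_1,\dots,v_k$ form a clique, elect $(v_i,v_j)$ on level $\{i,j\}$ for all $i<j$. Then every seat at table $i$ has label $v_i$. Conversely, if $x_p=x_{p^+}$ for all $p$, then each table $i$ carries a single label $v_i$. For $i\ne j$ we get $\{v_i,v_j\}=\{x_{ij},x_{ji}\}\in E$. As $G$ has no loops, $v_1,\dots,v_k$ are distinct and form a clique.
\end{proof}

\paragraph{Agents.}
For any integers $w_p$, we can add an agent whose score is $\sum_p w_px_p$. Her utility for $(v,v')$ on level $\{i,j\}$, where $i<j$, is
\begin{equation}\label{eq:utility}
w_{ij}\,v+w_{ji}\,v'.
\end{equation}
So we may specify an agent by naming an integer linear form in the labels as her score.

\begin{theorem}[{\cite[Theorem~1]{BBF}}]\label{thm:main}
The following hold for the task of computing a winner of $\RA$.
\begin{enumerate}
\item[(a)] With utilities in binary, it is NP-hard already for $n=2$ and $k_1=\dots=k_\tau=1$.
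\item[(b)] With utilities in unary, there is no function $f$ for which it has an $f(n)\cdot|I|^{O(1)}$-time algorithm, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item[(c)] It is NP-hard already if $\tau=1$ and each agent's utilities sum to at most~$2$. Unless the ETH fails, this case has no $2^{o(m)}\cdot(n+m)^{O(1)}$-time algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(G,k)$ be an instance of \Clique{}.

\smallskip
(b) Add to Construction~\ref{con:tables} one agent for each seat $p$, with score
\[
x_p-x_{p^+}.
\]
Since $p\mapsto p^+$ permutes the seats, the scores sum to zero. Hence they are all nonnegative if and only if they are all zero. By Lemma~\ref{lem:clique}, some valid sequence achieves this if and only if $G$ has a $k$-clique.

There are $n=k(k-1)$ agents, $\binom k2$ levels, and at most $N^2$ candidates. By~\eqref{eq:utility}, all utilities have absolute value below $2N$. So the unary instance can be written down in time polynomial in $N$, and Fact~\ref{fact:clique}(ii) applies.

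\smallskip
(a) Enumerate the seats as $p_0,p_1,\dots$ and put
\[
Y=\sum_r x_{p_r}N^r,\qquad Y^+=\sum_r x_{p_r^+}N^r.
\]
Add to Construction~\ref{con:tables} just two agents, with scores $Y-Y^+$ and $Y^+-Y$. Both scores are nonnegative if and only if $Y=Y^+$. The labels lie in $\{0,\dots,N-1\}$, so they are the base-$N$ digits of these numbers. Hence $Y=Y^+$ if and only if $x_p=x_{p^+}$ for all $p$, and Lemma~\ref{lem:clique} shows that the reduction is correct. By~\eqref{eq:utility}, each utility has $O(k^2\log N)$ bits. So the reduction takes polynomial time, and Fact~\ref{fact:clique}(i) applies.

\smallskip
(c) Take one level with candidate set $V$ and committee size $N-k$. For each pair of distinct nonadjacent vertices, add an agent with utility $1$ for these two and $0$ for all others. A valid committee $X$ gives every agent a score of at least $1$ if and only if the $k$ vertices of $V\setminus X$ include no nonadjacent pair, that is, form a clique. Since $m=N$ and $n\le N^2$, Fact~\ref{fact:clique}(i) and~(iii) give the two claims.
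\end{proof}

\paragraph{Beyond the Theorem.}
In our proof of~(b), the number of levels also depends only on $k$. So~(b) remains true with $f(n+\tau)$ in place of $f(n)$, even if all $k_t=1$. The bin packing reduction cannot show this, because its elections have only $n^\tau$ valid sequences. In return, it has $m=n$, which ours does not.

Combined with a recent theorem of Bringmann et al.~\cite[Theorem~1.1]{BDW}, the bin packing reduction also excludes $|I|^{o(n)}$ time under the ETH. Construction~\ref{con:tables} gives this bound too, if we choose the agents using the sum-of-squares test from~\cite{Geo}.

\begin{proposition}[$\star$]\label{prop:eth}
Unless the ETH fails, there is no computable $f$ such that a winner of $\RA$ can be found in $f(n+\tau)\cdot|I|^{o(n)}$ time, even if utilities are in unary and all $k_t=1$.
\end{proposition}

\section{Epilogue}

We close with two observations.
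\begin{itemize}
\item Parts~(a) and~(b) have a common cause: the egalitarian rule can test whether a list of labels equals a rotated copy of itself. Many agents with small utilities do so digit by digit, and two agents with large utilities do so in a single comparison.
\item The proof uses only that a winner maximizes the smallest score. It therefore covers every rule that returns a nonempty set of winners of $\RA$, including the lexicographic rule and the two egalitarian sum rules of~\cite{BBF}.
\end{itemize}
Our argument avoids \textsc{Unary Bin Packing} and does not reprove its hardness. A candidate here changes the scores of several agents, whereas an item changes the load of one bin. It would be interesting to see an equally short proof under that restriction.

\appendix
\section{Additional Material for Section~\ref{sec:central}}

\begin{proof}[Proof of Proposition~\ref{prop:eth}]
Chen et al.~\cite{CHKX} proved that, unless the ETH fails, \Clique{} has no $f(k)\cdot N^{o(k)}$-time algorithm for any computable $f$.

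In Construction~\ref{con:tables}, fix one seat at each table $i$ and write $y_i$ for its label. Add $k+1$ agents with scores
\[
s_0=\sum_{i}\sum_{j\ne i}\bigl(y_i^2-x_{ij}^2\bigr)
\qquad\text{and}\qquad
s_i=\sum_{j\ne i}(x_{ij}-y_i)\quad\text{for } 1\le i\le k.
\]
The scores $s_1,\dots,s_k$ are linear forms in the labels. The score $s_0$ is a linear form in their squares, so we realize it by~\eqref{eq:utility} with $v$ and $v'$ squared. All utilities have absolute value at most $2kN^2$. Hence the unary instance can be built in time polynomial in $N$.

If every table carries a single label, then all scores are zero. Conversely, if all scores are nonnegative, then
\[
0\;\le\; s_0+2\sum_{i=1}^k y_is_i\;=\;-\sum_i\sum_{j\ne i}(x_{ij}-y_i)^2,
\]
so every table carries a single label. By Lemma~\ref{lem:clique}, some valid sequence makes all scores nonnegative if and only if $G$ has a $k$-clique. As $n=k+1$ and $\tau=\binom k2$, an algorithm with the stated running time would contradict the bound of Chen et al.
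\end{proof}

\end{document}
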